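\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sol}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Exact rates of DCA for AEiCP]{Sharp {\L}ojasiewicz Exponents and Exact Rates of DC Algorithms for the Asymmetric Eigenvalue Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

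\subjclass[2020]{Primary 90C33, 90C26, 65F15; Secondary 14P10, 65K05}
\keywords{Eigenvalue complementarity, {\L}ojasiewicz exponent, accelerated DC algorithms, Jordan chain}

\begin{abstract}
We determine how fast Difference-of-Convex (DC) algorithms converge on three standard formulations of the Asymmetric Eigenvalue Complementarity Problem with positive definite matrices of order $n\ge2$. Each formulation has {\L}ojasiewicz exponent $1-1/(2n)$ at every stationary point, and this bound is sharp. On the solution set of a given instance, the best exponent in $[1/2,1)$ is $1-1/(2\iota)$, where $\iota\le n$ is the length of the longest Jordan chain compatible with complementarity. For smooth DC decompositions with a strongly convex component, DCA and its variants with bounded line search and admissible inertia converge linearly near the solution set if $\iota=1$. Otherwise their objective value after $k$ iterations, in the worst case over nearby starting points, has exact order $k^{-\iota/(\iota-1)}$. We then give a hybrid DCA with $O(\log n)$ additional convex quadratic programs per iteration. Once its objective value is small enough, it tends to zero quadratically, with no nondegeneracy assumption. All constants depend on the instance.
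\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Given $A,B\in\R^{n\times n}$, the Asymmetric Eigenvalue Complementarity Problem asks for $\lambda\in\R$ and $x$ in the simplex $\Omega:=\{x\ge0: e^\top x=1\}$, where $e=(1,\dots,1)^\top$, such that
\begin{equation}\label{eq:aeicp}
\lambda Bx-Ax\ge0,\qquad x^\top(\lambda Bx-Ax)=0. \tag{AEiCP}
\end{equation}
We work in the setting of Niu \cite{Niu23}.
\begin{hypothesis}\label{hyp1}
The order $n$ is at least $2$, and $A$ and $B$ are positive definite, but not necessarily symmetric.
\end{hypothesis}
The condition on $A$ costs nothing, because adding a multiple of $B$ to $A$ only shifts $\lambda$. Under this hypothesis a solution exists \cite{Judice09}. The complementary eigenvalues $\lambda$ are positive, and there are finitely many of them, since each is an eigenvalue of a principal subpencil.

A common approach is to minimize, over a polytope, a nonconvex function whose zeros are the solutions \cite{Judice09,Niu13}. Niu \cite{Niu23} applies DCA and six accelerated variants to three such formulations. He compares them numerically and refers to the Kurdyka--{\L}ojasiewicz theory for their rates. That theory expresses the rate through an exponent $\theta<1$ \cite{AB09,LHP18}, but does not supply the exponent. The general estimate of D'Acunto and Kurdyka \cite{DK05}, applied to the quartic formulation on each face of the polytope, gives only $\theta=1-1/(4\cdot9^{2n-2})$. This leaves open how fast DCA converges on \eqref{eq:aeicp}, and whether the accelerations improve the order of convergence.

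Sharp exponents are known for some other nonconvex classes. Examples are quadratic programs over polyhedra \cite{LT92,LP18}, quadratic problems with orthogonality constraints \cite{LSW19}, the trust region subproblem \cite{JL22}, and matrix factorization \cite{JO26,ERA26}. For \eqref{eq:aeicp}, fast local convergence is known for semismooth Newton methods under a nonsingularity assumption \cite{AS11}. We make no assumption of this kind. Eigenvalues may be multiple, solutions may be nonisolated, and strict complementarity may fail. The rates turn out to be governed by one integer.

\begin{definition}\label{def:index}
A \emph{complementary Jordan chain of length $\ell\ge1$} consists of a number $z^*$, a sign $\pm$, and curves $x(t),w(t)$ that are analytic at $t=0$ and satisfy, for all small $t\ge0$,
\[
x(t)\in\Omega,\quad w(t)\ge0,\quad x(t)^\top w(t)=0,\quad w(t)=\big(B-(z^*\pm t)A\big)x(t)+O(t^\ell).
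\]
The \emph{index} $\iota=\iota(A,B)$ is the largest length of such a chain.
\end{definition}

Every solution gives a chain of length $1$ with $z^*=1/\lambda$. Conversely, every chain starts at a solution, and in particular $z^*>0$. Let $S$ be the support of $x(t)$ for small $t>0$. Then $(B_{SS}-(z^*\pm t)A_{SS})x_S(t)=O(t^\ell)$, so the Taylor coefficients of $x_S$ give an ordinary Jordan chain of this subpencil. Multiplication by the adjugate shows that its determinant, a nonzero polynomial of degree at most $n$, vanishes to order at least $\ell$. Hence
\[
1\le\iota\le n.
\]
We have $\iota=1$ whenever the real eigenvalues of all principal subpencils are semisimple, for example when $A$ and $B$ are symmetric.

After recalling the formulations and algorithms in Section~\ref{sec:setting}, we prove in Section~\ref{sec:exponents} that the exponent $1-1/(2n)$ is valid at every stationary point, whether or not it solves \eqref{eq:aeicp}. We also prove that the best exponent in $[1/2,1)$ on the solution set is exactly $1-1/(2\iota)$. It is classical that Jordan chains govern the sensitivity of eigenvalues, and this suggests how fast the objective grows away from a solution. For nonconvex functions, however, a growth estimate does not imply a gradient inequality with the corresponding exponent. Lemmas~\ref{lem:one} and~\ref{lem:two} provide the gradient inequalities and are the main new ingredients.

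Section~\ref{sec:rates} derives matching upper and lower rates. It also shows that, for $n\ge3$, no choice of DC decompositions gives DCA a locally uniform linear rate on all instances. Section~\ref{sec:hybrid} presents a hybrid method whose objective values converge quadratically near the solution set of every instance. Table~\ref{tab:rates} summarizes the local results.

\begin{table}[ht]
\caption{Guarantees for the objective value, in the worst case over starting points near the solution set, under Hypotheses~\ref{hyp1} and~\ref{hyp2}.}\label{tab:rates}
\centering
\begin{tabular}{l|cc}\toprule
Algorithm & $\iota=1$ & $\iota\ge2$\\ \midrule
DCA, BDCA, InDCA, HDCA-LI & linear & $\Theta(k^{-\iota/(\iota-1)})$\\
ADCA & linear & $O(k^{-\iota/(\iota-1)})$\\
HDCA-ES (Section~\ref{sec:hybrid}) & quadratic & quadratic\\ \bottomrule
\end{tabular}
\end{table}

\section{DC formulations and accelerated DC algorithms}\label{sec:setting}
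Hypothesis~\ref{hyp1} is in force from now on. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on the variable point or the iteration, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\subsection{Three formulations}
Let
\[
\C_3:=\{(x,y,w)\in\R_+^{3n}: w=Bx-Ay,\ e^\top x=1\}.
\]
This polyhedron is bounded, since $y^\top w\ge0$ gives $y^\top Ay\le y^\top Bx$. Let $\C_1$ be the set of $(x,y,w,z)\in\C_3\times\R$ with $z=e^\top y$, and let $\C_2$ be obtained from $\C_1$ by deleting $w$. The formulations of \cite{Judice09,Niu13,Niu23} are
\begin{align}
&\min\{f_1:=\|y-zx\|^2+x^\top w : (x,y,w,z)\in\C_1\},\tag{NLP1}\label{nlp1}\\
&\min\{f_2:=\|y-zx\|^2+x^\top(Bx-Ay) : (x,y,z)\in\C_2\},\tag{NLP2}\label{nlp2}\\
&\min\{f_3:=\|y\|^2-(x^\top y)^2/\|x\|^2+x^\top w : (x,y,w)\in\C_3\}.\tag{NLP3}\label{nlp3}
\end{align}
We write $(f,\C)$ for any one of them. Its minimum is $0$. The zero set $\Sol$ consists of the points with $y=x/\lambda$ for a solution $(x,\lambda)$ of \eqref{eq:aeicp}. In particular, $e^\top y$ takes finitely many values on $\Sol$.

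The \emph{slope} of $f$ at $X\in\C$ is
\[
s(X):=\dist\big(0,\nabla f(X)+N_{\C}(X)\big),
\]
where $N_{\C}$ is the normal cone. It is lower semicontinuous, and its zeros are the stationary points. We say that $f$ has \emph{exponent $\theta$ at the level $\bar f$} if there is $\delta>0$ such that
\begin{equation}\label{eq:KL}
|f(X)-\bar f|^\theta\lesssim s(X)\qquad\text{for all }X\in\C\text{ with }|f(X)-\bar f|\le\delta.
\end{equation}

We use the following reductions repeatedly.
\begin{itemize}
\item By compactness, it suffices to prove \eqref{eq:KL} near each $\bar X\in\C$ with $f(\bar X)=\bar f$.
\item Problems \eqref{nlp1} and \eqref{nlp2} differ by an affine bijection, so their slopes are comparable.
\item The minimum of $f_1$ over $z\in\R$ is $f_3$, attained at $z=x^\top y/\|x\|^2$. At this $z$, the slope of $f_1$ on $\C_3\times\R$ equals the slope of $f_3$ on $\C_3$.
\item On a polyhedron, the smallest face containing a point $X$ close to $\bar X$ also contains $\bar X$. Normal vectors at $X$ are orthogonal to this face. Hence $s(X)$ is at least the norm of the gradient of $f$ along its affine hull.
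\end{itemize}
It is therefore enough to study $f_1$ locally on the polyhedra $\C_1$ and $\C_3\times\R$. We also need a standard consequence of \eqref{eq:KL}.

\begin{lemma}\label{lem:EB}
Let $f$ be $C^1$ near a compact convex set $\C$, with $\min_\C f=0$ and zero set $\Sol\subset\C$. If $f$ has exponent $\theta<1$ at the level $0$, then $\dist(X,\Sol)\lesssim f(X)^{1-\theta}$ on $\C$.
\end{lemma}
\begin{proof}
Suppose that $s\ge cf^\theta$ wherever $f\le\delta$, and fix $0<\eta<c(1-\theta)$. It suffices to consider $f(X)\le\delta$. Let $Y$ minimize $f^{1-\theta}+\eta\|\cdot-X\|$ on $\C$, so that $f(Y)\le\delta$. If $f(Y)>0$, optimality gives $(1-\theta)f(Y)^{-\theta}s(Y)\le\eta$, which is impossible. Thus $Y\in\Sol$ and $\eta\|Y-X\|\le f(X)^{1-\theta}$.
\end{proof}

\subsection{DCA, BDCA, InDCA and HDCA-LI}
Let $f=g-h$ and $X^{-1}=X^0\in\C$. We consider the iteration
\begin{equation}\label{eq:scheme}
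\boxed{\begin{aligned}
Z^k&\in\argmin\{g(X)-\langle\nabla h(X^k)+\gamma(X^k-X^{k-1}),X\rangle: X\in\C\},\\
X^{k+1}&=Z^k+\alpha_k(Z^k-X^k).
\end{aligned}}
\end{equation}
The step $\alpha_k\in[0,\bar\alpha]$ may be chosen by any rule that ensures $X^{k+1}\in\C$ and $f(X^{k+1})\le f(Z^k)$. This is HDCA-LI \cite{Niu23}. It includes BDCA \cite{AFV18} when $\gamma=0$, InDCA \cite{OT19} when $\bar\alpha=0$, and DCA when both vanish.

\begin{hypothesis}\label{hyp2}
The functions $g,h$ are $C^1$ near $\C$. On $\C$ they are convex, with strong convexity moduli $\rho_g,\rho_h\ge0$, and $\nabla h$ is Lipschitz. Moreover,
\[
\rho:=\rho_g+\rho_h>0,\qquad 0\le\bar\alpha<\infty,\qquad 0\le\gamma<\frac{\rho}{1+(1+\bar\alpha)^2}.
\]
\end{hypothesis}
This covers the regularized decompositions of \cite{Niu23} and the parameter range of its convergence theorem for HDCA-LI.

Put $\Delta_k:=\|X^k-X^{k-1}\|$. As in \cite{Niu23}, the optimality of $Z^k$ and the convexity inequalities for $g$ and $h$ give
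\begin{equation}\label{eq:basic}
f(Z^k)+\tfrac{\rho-\gamma}{2}\|Z^k-X^k\|^2\le f(X^k)+\tfrac\gamma2\Delta_k^2.
\end{equation}
We also have $\|Z^k-X^k\|\le\Delta_{k+1}\le(1+\bar\alpha)\|Z^k-X^k\|$. Define
\[
a:=\frac{\rho-\gamma}{4(1+\bar\alpha)^2}-\frac\gamma4>0,\qquad E_k:=f(X^k)+\big(a+\tfrac\gamma2\big)\Delta_k^2,
\]
and $d_k:=(\Delta_k^2+\Delta_{k+1}^2)^{1/2}$. Then
\begin{equation}\label{eq:descent}
E_{k+1}\le E_k-ad_k^2,\qquad f(X^{k+1})\le f(Z^k)\le E_k,\qquad s(Z^k)\lesssim d_k.
\end{equation}
The last estimate holds because $\nabla h(X^k)-\nabla h(Z^k)+\gamma(X^k-X^{k-1})$ belongs to $\nabla f(Z^k)+N_\C(Z^k)$.

\subsection{ADCA}
ADCA \cite{PLL18} takes a DCA step from $V^k=X^k+\beta_k(X^k-X^{k-1})$, where $\beta_k\in[0,1]$. It uses $V^k=X^k$ instead unless
\[
V^k\in\C\quad\text{and}\quad f(V^k)\le M_k:=\max\{f(X^j):\max(0,k-q)\le j\le k\}.
\]
Here $q\ge0$ is a fixed integer. We include feasibility in this test, which amounts to applying it to the objective extended by $+\infty$ outside $\C$.

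\section{{\L}ojasiewicz exponents for \texorpdfstring{\eqref{eq:aeicp}}{AEiCP}}\label{sec:exponents}
Both results of this section rest on the fact that $f_1$ becomes quadratic when the single variable $z$ is fixed.

\subsection{Exponent at all stationary points}

\begin{theorem}[Universal exponent]\label{thm:universal}
Under Hypothesis~\ref{hyp1}, each of \eqref{nlp1}, \eqref{nlp2} and \eqref{nlp3} has exponent
\[
\boxed{\theta=1-\frac1{2n}}
\]
at every level.
\end{theorem}

Section~\ref{sec:extremal} shows that this value cannot be lowered. The proof uses a lemma on one-parameter families of quadratic functions.

\begin{lemma}\label{lem:one}
For $(u,t)\in\R^N\times\R$, let
\[
F(u,t)=\begin{pmatrix}1\\u\end{pmatrix}^{\!\top}M(t)\begin{pmatrix}1\\u\end{pmatrix},\qquad M=\begin{pmatrix}M_{00}&m^\top\\ m&Q\end{pmatrix},
\]
where $M$ is a symmetric polynomial matrix and $F(0,0)=0$. Suppose that all minors of $M$ have degree at most $2n$, and all minors of $Q$ have degree at most $2n-2$. Then $|F|^{1-1/(2n)}\lesssim\|\nabla F\|$ near the origin.
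\end{lemma}
\begin{proof}
We may assume that $\nabla F(0,0)=0$.

\textbf{(normal form):} Let $\mathcal O$ be the ring of convergent real power series in $t$. By symmetric Gaussian elimination with pivots of least order, $Q$ is congruent over $\mathcal O$ to $\diag(\varepsilon_it^{a_i})$. Here $\varepsilon_i=\pm1$, $a_i\in\{0,1,\dots,\infty\}$ and $t^\infty=0$. In the corresponding coordinates $v$,
\[
F=M_{00}(t)+\sum_i\big(2q_i(t)v_i+\varepsilon_it^{a_i}v_i^2\big),\qquad q_i\in\mathcal O.
\]
Let $b_i\ge1$ be the order of $q_i$, and ignore the variables with $a_i=b_i=\infty$. Put $I:=\{i:a_i<b_i\}$, and let $J$ be the set of remaining indices.

For $i\in I$, we complete the square by taking $v_i+\varepsilon_iq_i(t)t^{-a_i}$ as the new $v_i$. These analytic changes of coordinates fix the origin and change $\|\nabla F\|$ by bounded factors. They give
\begin{equation}\label{eq:normal}
F=G+\sum_{i\in I}\varepsilon_it^{a_i}v_i^2,\qquad G=c(t)+\sum_{j\in J}\big(2q_j(t)v_j+\varepsilon_jt^{a_j}v_j^2\big).
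\end{equation}
Let $\mu$ be the order of $c$. Put $b:=\min_{j\in J}b_j$, with $\min\emptyset=\infty$, and $\kappa:=\min(\mu,b)\ge1$. If $\kappa=\infty$, then $G=0$. Otherwise $G=t^\kappa\widetilde G$ with $\widetilde G$ analytic.

\textbf{(bounds on the orders):} For a matrix of rank $r$ over $\mathcal O$, the finite exponents of its Smith form add up to the least order of its $r\times r$ minors. The order of a nonzero polynomial is at most its degree. So this sum is at most $2n$ for $M$, and at most $2n-2$ for $Q$.

Our changes of coordinates are congruences over $\mathcal O$ and preserve Smith forms. The matrix of \eqref{eq:normal} is block diagonal. Its blocks are $\varepsilon_it^{a_i}$ for $i\in I$, and the matrix of $G$, whose least exponent is $\kappa$. If $b<\mu$, choose $j\in J$ with $b_j=b$. The minor $\varepsilon_jt^{a_j}c-q_j^2$ then has order $2b$, so the exponent $b$ occurs twice. For distinct $i,i'\in I$ we conclude that
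\begin{equation}\label{eq:orders}
\begin{gathered}
a_i\le2n-2,\qquad a_i+a_{i'}\le2n,\\
\kappa\le2n\ \text{ and }\ a_i+\kappa\le2n\quad\text{if }\kappa<\infty,\qquad b\le n\quad\text{if }b<\mu.
\end{gathered}
\end{equation}

\textbf{(large terms):} Suppose that the lemma fails. Then there is a sequence tending to the origin along which
\[
R:=|F|^{1/(2n)}>0,\qquad \|\nabla F\|=o(R^{2n-1}).
\]
For $i\in I$, put $T_i:=|t|^{a_i}v_i^2$. After passing to a subsequence, either $T_i=o(|F|)$ or $T_i\gtrsim|F|$. In the second case we call $i$ \emph{large}. Since $v_i\to0$ and $T_i|t|^{a_i}\le\|\nabla F\|^2$, a large index satisfies
\begin{equation}\label{eq:large}
|F|=o(|t|^{a_i}),\qquad |t|^{a_i}=o(R^{2n-2}).
\end{equation}
In particular $a_i\ge1$. Since $a_i\le2n-2$, it also follows that $t=o(R)$.

We claim that, for every integer $p$,
\begin{equation}\label{eq:claim}
i\text{ large},\quad p>a_i,\quad a_i+p\le2n\qquad\Longrightarrow\qquad |t|^p=o(|F|).
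\end{equation}
Indeed, $2a_i+1\le2n$ forces $a_i\le n-1$. Then \eqref{eq:large} gives $t=o(R^2)$, and so $|t|^p\le|t|\,|t|^{a_i}=o(R^{2n})$. By \eqref{eq:orders}--\eqref{eq:claim}, all large indices have the same order, which we denote by $\bar a$.

\textbf{(contradiction):} Along a further subsequence, one of three cases occurs.

\emph{Case 1: $\kappa=\infty$ or $|t|^\kappa=o(|F|)$.} Both $G$ and $t\partial_tG$ are $o(|F|)$. Hence a large index exists, and $t\partial_tF=\bar aF+o(|F|)$. Since $t=o(R)$, we get $\|\nabla F\|\gtrsim R^{2n-1}$, a contradiction.

In the other two cases $|F|\lesssim|t|^\kappa$. By \eqref{eq:claim}, every large index then has $a_i\ge\kappa$.

\emph{Case 2: $|F|\lesssim|t|^\kappa$ and $\mu\le b$.} Here $\widetilde G(0)\ne0$, and every $T_i$ is $o(|t|^\kappa)$. Thus $|F|\asymp|t|^\kappa\asymp|t\partial_tF|$. It follows that $\|\nabla F\|\gtrsim|F|^{1-1/\kappa}\ge R^{2n-1}$, a contradiction.

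\emph{Case 3: $|F|\lesssim|t|^\kappa$ and $b<\mu$.} Differentiating in a variable $v_j$ with $j\in J$ and $b_j=b$ gives $|t|^b\lesssim\|\nabla F\|=o(R^{2n-1})$. Since $b\le n$, we obtain $t=o(R)$ and $|t|^{b+1}=o(|F|)$. By \eqref{eq:large}, every large index therefore has $a_i=b$. Moreover $t\partial_tG=bG+O(|t|^{b+1})$. Hence $t\partial_tF=bF+o(|F|)$, and we conclude as in Case 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
By Section~\ref{sec:setting}, it suffices to prove the gradient inequality near a point $\bar X$ for the restriction of $f_1$ to an affine subspace $L\ni\bar X$ on which $e^\top x=1$.

If $z$ is constant on $L$, the restriction is quadratic. Every quadratic function $\phi$ satisfies $|\phi-\phi(\bar X)|\lesssim\|\nabla\phi\|^2$ near $\bar X$, which is more than we need.

Otherwise write $X=\bar X+tv+Uu$, where $t=z-\bar z$ and $(u,t)$ are affine coordinates on $L$. Let $\Pi$ be the orthogonal projector onto $e^\perp$. On $L$,
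\[
f_1-f_1(\bar X)=\|\Pi(y-zx)\|^2+\Big[\tfrac1n(e^\top y-z)^2+x^\top w-f_1(\bar X)\Big].
\]
We have $y-zx=P(t)\binom1u$, where the first column of $P$ has degree at most $2$ and the other columns have degree at most $1$. The bracket has total degree at most $2$ in $(u,t)$.

Let $M(t)$ be the symmetric matrix of the whole expression, and let $D=\diag(t,1,\dots,1)$. As $t\to\infty$, the matrix $D^{-1}MD^{-1}$ is the sum of a bounded matrix and a matrix of rank at most $n-1$ with entries $O(t^2)$. By multilinearity in the rows, all its minors are $O(t^{2n-2})$. Thus the minors of $Q$ have degree at most $2n-2$, and those of $M$ have degree at most $2n$. Lemma~\ref{lem:one} applies.
\end{proof}

\subsection{Exact exponent at the solutions}

\begin{theorem}[Exponent of a given instance]\label{thm:exact}
Under Hypothesis~\ref{hyp1}, for each of the three formulations, the smallest exponent in $[1/2,1)$ at the level $0$ is
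\[
\boxed{\theta=1-\frac1{2\iota}.}
\]
Moreover:
\begin{itemize}
\item \textbf{(error bound)} $\dist(X,\Sol)\lesssim f(X)^{1/(2\iota)}$ on $\C$.
\item \textbf{(flat points)} If $\iota\ge2$, then for all small $t>0$ there is $Y(t)\in\C$ with $f(Y(t))\lesssim t^{2\iota}$ and $\dist(Y(t),\Sol)\gtrsim t$.
\end{itemize}
\end{theorem}

The key is the following inequality, which uses nonnegativity in place of degree bounds.

\begin{lemma}\label{lem:two}
Let $P\subset\R^N\times\R$ be a polyhedron containing $0$. Let $F(u,t)$ be a polynomial of degree at most $2$ in $u$, with $F(0)=0$ and $F\ge0$ on $P$. Let $s$ be its slope on $P$. Then
\[
F(u,t)\lesssim s(u,t)^2+|t|\,s(u,t)\qquad\text{for }(u,t)\in P\text{ near }0.
\]
\end{lemma}
\begin{proof}
\textbf{(a weaker bound):} We first show that $F\lesssim s^2+t^2$ near $0$. Consider the affine hull of a face containing $0$. If $t$ vanishes on it, the restriction of $F$ is quadratic and the bound holds. Otherwise take linear coordinates $(v,t)$ on it. The function $F(\cdot,0)$ is quadratic, so $|F(v,0)|\lesssim\|\nabla_vF(v,0)\|^2$. The bound now follows from
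\[
\nabla_vF(v,0)=\nabla_vF(v,t)+O(t),\qquad F(v,t)=F(v,0)+t\partial_tF(v,t)+O(t^2).
\]

\textbf{(selection of an arc):} Suppose that the lemma fails. Then $(0,0)$ lies in the closure of the semialgebraic set
\[
\{(X,\eta): X=(u,t)\in P,\ \eta>0,\ s(X)^2+|t|s(X)<\eta F(X)\}.
\]
The curve selection lemma \cite{BCR98} gives an analytic arc in $P$, tending to $0$, on which $F>0$ and $s^2+|t|s=o(F)$. By the weaker bound, $F\lesssim t^2$ on this arc. In particular $t\ne0$, and we may assume that $t>0$.

Taking $t$ as the parameter, we write the arc as a convergent Puiseux series
\[
X(t)=\sum_{r>0}X_rt^r,\qquad r\in\tfrac1p\mathbb Z,
\]
whose last coordinate is $t$. For some $c>0$ and $\varphi\ge2$,
\begin{equation}\label{eq:arc}
F(X(t))=(c+o(1))t^\varphi,\qquad t\,s(X(t))=o(t^\varphi).
\end{equation}

\textbf{(deformation of the arc):} For $\sigma>0$, define
\[
X(\sigma,t):=\sum_{r>0}\sigma^{\lfloor r\rfloor}X_rt^r.
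\]
This series is analytic in $(\sigma,t^{1/p})$ near every point $(\sigma,0)$, and its last coordinate is $\sigma t$. Consider the expansion of an affine function along the arc. The deformation multiplies each coefficient by a positive number, so it preserves the sign of the first nonzero one. Hence, for each fixed $\sigma>0$, we have $X(\sigma,t)\in P$ for all small $t>0$.

Every monomial of $F$ contains at most two factors from $u$, and $\lfloor r\rfloor+\lfloor r'\rfloor$ equals either $\lfloor r+r'\rfloor$ or $\lfloor r+r'\rfloor-1$. There are therefore real numbers $\alpha_\psi,\beta_\psi$ such that
\begin{equation}\label{eq:twoterms}
F(X(\sigma,t))=\sum_\psi\sigma^{\lfloor\psi\rfloor-1}(\alpha_\psi\sigma+\beta_\psi)\,t^\psi.
\end{equation}
Take the least $\psi$ with $(\alpha_\psi,\beta_\psi)\ne0$. Since $F\ge0$ on $P$, we have $\alpha_\psi\sigma+\beta_\psi\ge0$ for every $\sigma>0$. Thus $\alpha_\psi,\beta_\psi\ge0$ and $\alpha_\psi+\beta_\psi>0$. Setting $\sigma=1$ shows that $\psi=\varphi$ and $\alpha_\varphi+\beta_\varphi=c$.

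Now differentiate \eqref{eq:twoterms} at $\sigma=1$. With $W(t):=\sum_r\lfloor r\rfloor X_rt^r$, and because $\varphi\ge2$,
\[
\langle\nabla F(X(t)),W(t)\rangle=\big(\lfloor\varphi\rfloor\alpha_\varphi+(\lfloor\varphi\rfloor-1)\beta_\varphi+o(1)\big)t^\varphi\ge(c+o(1))t^\varphi.
\]
The terms with $r<1$ do not occur in $W$, so $W(t)=O(t)$. For small $t>0$, every constraint active at $X(t)$ vanishes along the whole arc, and therefore annihilates every $X_r$. Thus $W(t)$ is orthogonal to $N_P(X(t))$. The left-hand side above is then $O(t\,s(X(t)))$, which contradicts \eqref{eq:arc}.
\end{proof}

It remains to bound $|z-z^*|$. For $S\subset\{1,\dots,n\}$, let $\C^S$ be the face of $\C_3$ on which $x_i=0$ for $i\notin S$ and $w_i=0$ for $i\in S$. When $\C^S$ is nonempty, consider the convex quadratic program
\begin{equation}\label{eq:QP}
V_S(\zeta):=\min\{\|y-\zeta x\|^2:(x,y,w)\in\C^S\}.\tag{QP}
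\end{equation}
For $X=(x,y,w,z)$, put $S(X):=\{i:x_i\ge w_i\}$.

\begin{lemma}\label{lem:value}
\textup{(i)} Suppose that $V_S(z^*)=0$. For each sign there are an integer $\ell\in[1,\iota]$ and a function $c$, analytic at $0$ with $c(0)>0$, such that $V_S(z^*\pm t)=t^{2\ell}c(t)$ for small $t\ge0$.

\textup{(ii)} Let $X^*=(x^*,y^*,w^*,z^*)$ be a zero of $f_1$ in $\C_3\times\R$. For all $X\in\C_3\times\R$ near $X^*$,
\[
V_{S(X)}(z^*)=0\qquad\text{and}\qquad|z-z^*|^{2\iota}\lesssim f_1(X).
\]
\end{lemma}
\begin{proof}
(i) For a fixed complementarity pattern, the optimality conditions of \eqref{eq:QP} at $\zeta=z^*\pm t$ are linear equations and inequalities whose coefficients are polynomials in $t$. A solvable system of this kind has a solution given by Cramer's rule on a subsystem, with the remaining unknowns set to zero. This yields finitely many rational candidates, each valid on a finite union of points and intervals. One of them is valid for all small $t>0$.

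We thus have a rational family of minimizers $(x(t),y(t),w(t))$. It is bounded, and hence analytic at $0$. Put $r(t):=y(t)-(z^*\pm t)x(t)$. Then $r(0)=0$, because $\|r(t)\|^2=V_S(z^*\pm t)\le t^2$. Also
\[
w(t)=\big(B-(z^*\pm t)A\big)x(t)-Ar(t).
\]
By Definition~\ref{def:index}, the order $\ell$ of $r$ is at most $\iota$. This proves (i).

(ii) Let $S=S(X)$. For $X$ near $X^*$, we have $i\in S$ when $x_i^*>0$, and $i\notin S$ when $w_i^*>0$. Hence $(x^*,y^*,w^*)\in\C^S$ and $V_S(z^*)=0$.

The point $(x,y,w)$ violates the constraints of $\C^S$ by at most $\|\min(x,w)\|\le\sqrt{x^\top w}$. By Hoffman's bound \cite{Hoffman52}, the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. So $(x,y,w)$ is within $O(\sqrt{f_1(X)})$ of $\C^S$, which gives $V_S(z)\lesssim f_1(X)$. Now apply (i) to the finitely many sets $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
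Apply Lemma~\ref{lem:two} to $f_1$ on $\C_1$ or $\C_3\times\R$, centered at a zero $X^*$, with $t=z-z^*$. Together with Lemma~\ref{lem:value}(ii), it gives
\[
f_1\lesssim s^2+f_1^{1/(2\iota)}s
\]
near $X^*$. Since $1-1/(2\iota)\ge1/2$, it follows that $f_1^{1-1/(2\iota)}\lesssim s$. This proves that the exponent is valid, and Lemma~\ref{lem:EB} gives the error bound.

Let $\iota\ge2$, and take a chain of length $\iota$ with support $S$. Put $z_t:=z^*\pm t$. The point $(x(t),z_tx(t),w(t))$ violates the constraints of the nonempty polyhedron $\C^S$ by $O(t^\iota)$. Hoffman's bound gives a point of $\C^S$ at distance $O(t^\iota)$. Let $Y(t)$ be the corresponding point of $\C$. At this point, $e^\top y=z_t+O(t^\iota)$ and $f_3\le f_1=f_2=O(t^{2\iota})$.

Since $e^\top y$ takes finitely many values on $\Sol$, we have $\dist(Y(t),\Sol)\gtrsim t$. By Lemma~\ref{lem:EB}, any valid exponent $\theta$ satisfies $t\lesssim t^{2\iota(1-\theta)}$, so $\theta\ge1-1/(2\iota)$.
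\end{proof}

\subsection{Other formulations}
When $\iota\ge2$, the exponent cannot be improved by passing to another merit function that depends smoothly on the data, such as the regularized gap function of \cite{BFJR12}.

\begin{proposition}
Let $\iota(A,B)\ge2$. Let $K$ be a compact convex set and $\mathcal N$ an open ball around $B$ in $\R^{n\times n}$. Let $\Phi(X,B')\ge0$ on $K\times\mathcal N$ be $C^1$, with $\nabla_{B'}\Phi$ Lipschitz. Suppose that there is a Lipschitz function $\Lambda$ on $K\times\mathcal N$ such that, for every $B'\in\mathcal N$, the complementary eigenvalues of $(A,B')$ are exactly the values of $\Lambda(\cdot,B')$ at the zeros of $\Phi(\cdot,B')$. Then every exponent of $\Phi(\cdot,B)$ at the level $0$ is at least $1-1/(2\iota)$.
\end{proposition}
\begin{proof}
Take a chain of length $\iota$, and write $w(t)=(B-z_tA)x(t)+r(t)$ with $z_t=z^*\pm t$. Put
\[
B_t:=B+r(t)x(t)^\top/\|x(t)\|^2=B+O(t^\iota).
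\]
Then $1/z_t$ is a complementary eigenvalue of $(A,B_t)$. Choose a zero $X_t$ of $\Phi(\cdot,B_t)$ with $\Lambda(X_t,B_t)=1/z_t$. The function $\Phi(X_t,\cdot)$ is minimal at $B_t$, so $\Phi(X_t,B)\lesssim t^{2\iota}$.

On the other hand, $\Lambda(X_t,B)=1/z_t+O(t^\iota)$ is at distance of order $t$ from the complementary eigenvalues of $(A,B)$. Hence $X_t$ is at distance $\gtrsim t$ from the zeros of $\Phi(\cdot,B)$. Lemma~\ref{lem:EB} gives the claim.
\end{proof}

\section{Convergence rates of DCA and its accelerated variants}\label{sec:rates}

\subsection{Rates for every instance}

\begin{theorem}[Rates of DCA, BDCA, InDCA and HDCA-LI]\label{thm:rates}
Assume Hypotheses~\ref{hyp1} and~\ref{hyp2}, and apply \eqref{eq:scheme} to any of the three formulations.
\begin{itemize}
\item \textbf{(rate from every starting point)} For every $X^0\in\C$, the iterates converge to a stationary point $X^*$, and
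\[
|f(X^k)-f(X^*)|=O\big(k^{-n/(n-1)}\big),\qquad\|X^k-X^*\|=O\big(k^{-1/(2n-2)}\big).
\]
\end{itemize}
Fix a sufficiently small $\delta>0$ and a rule for choosing $\alpha_k$. Let $W_k$ and $D_k$ be the suprema of $f(X^k)$ and $\dist(X^k,\Sol)$ over all $X^0\in\C$ with $f(X^0)\le\delta$.
\begin{itemize}
\item \textbf{(linear rate)} If $\iota=1$, then $W_k$ and $D_k$ tend to zero at least geometrically.
\item \textbf{(exact sublinear rate)} If $\iota\ge2$, then for $k\ge1$,
\[
\boxed{W_k\asymp k^{-\iota/(\iota-1)},\qquad D_k\asymp k^{-1/(2\iota-2)}.}
\]
\end{itemize}
\end{theorem}
\begin{proof}
The upper bounds follow from our exponents by the argument of \cite{AB09}, which we include.

\textbf{(rate from every starting point):} By \eqref{eq:descent}, $E_k$ decreases to a limit $\bar f$, $d_k\to0$ and $f(Z^k)\to\bar f$. Put $e_k:=E_k-\bar f$. If $\theta\ge1/2$ is an exponent at the level $\bar f$, then for large $k$,
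\[
e_{k+1}\lesssim|f(Z^k)-\bar f|+d_k^2\lesssim d_k^{1/\theta}.
\]
Therefore
\begin{equation}\label{eq:rec}
e_k-e_{k+1}\gtrsim e_{k+1}^{2\theta}.
\end{equation}
For $\theta>1/2$ and small $\eta>0$, the sequence thus spends $O(\eta^{1-2\theta})$ iterations in $(\eta/2,\eta]$. Summing over dyadic $\eta$ gives $e_k=O(k^{-1/(2\theta-1)})$. By Theorem~\ref{thm:universal}, $e_k=O(k^{-n/(n-1)})$.

By the Cauchy--Schwarz inequality and \eqref{eq:descent},
\begin{equation}\label{eq:travel}
\sum_{j=k+1}^{k+p}\Delta_j\le\sqrt{p\,e_k/a}\qquad(k\ge0,\ p\ge1).
\end{equation}
Taking $p=k$ and summing over dyadic blocks, we get $\sum_{j>k}\Delta_j=O(k^{-1/(2n-2)})$. Hence $X^k$ converges at the stated rate. The limit is stationary, because $Z^k\to X^*$ and $s(Z^k)\to0$. Finally $f(X^*)=\bar f$, and $|f(X^k)-\bar f|\lesssim e_k+d_k^2\lesssim e_k$.

\textbf{(upper bounds near the solution set):} Let $\delta$ be small enough for \eqref{eq:KL} to hold at the level $0$ with $\theta=1-1/(2\iota)$. If $f(X^0)\le\delta$, then $f(Z^k)\le E_k\le\delta$ for all $k$. So \eqref{eq:rec} holds with $E_k$ in place of $e_k$, for all $k\ge0$, with a constant independent of $X^0$. This gives geometric decay if $\iota=1$, and $E_k\lesssim k^{-\iota/(\iota-1)}$ otherwise. The bounds on $D_k$ follow from the error bound.

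\textbf{(lower bounds):} Start at a flat point $X^0=Y(t)$ of Theorem~\ref{thm:exact}. By \eqref{eq:travel}, there are constants $c_1,c_2>0$ such that
\[
\dist(X^k,\Sol)\ge c_1t-c_2\sqrt k\,t^\iota.
\]
Choose $t=c_3k^{-1/(2\iota-2)}$ with $c_3>0$ small. Then $f(X^0)\le\delta$ and $\dist(X^k,\Sol)\ge c_1t/2$. The error bound gives $f(X^k)\gtrsim t^{2\iota}$.
\end{proof}

Thus, on every instance with $\iota\ge2$, the line search and inertia permitted by Hypothesis~\ref{hyp2} can improve only the constant in the local worst-case rate.

\begin{remark}[ADCA]
Upper bounds of the same order hold for the reference values $M_k$ of ADCA, for every $q$. We have
\[
f(X^{j+1})+\tfrac\rho2\|X^{j+1}-V^j\|^2\le M_j,\qquad s(X^{j+1})\lesssim\|X^{j+1}-V^j\|.
\]
So $M_k$ decreases to a limit $\bar f$. Since $M_{k+q+1}=f(X^{j+1})$ for some $j\ge k$, the sequence $e_k:=M_{k(q+1)}-\bar f$ eventually satisfies \eqref{eq:rec}. If $f(X^0)\le\delta$, the sequence $e_k:=M_{k(q+1)}$ satisfies it from the start, with $\theta=1-1/(2\iota)$.
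\end{remark}

\subsection{An extremal instance}\label{sec:extremal}
Choose an orthogonal basis $p_0,\dots,p_{n-1}$ of $\R^n$ with $p_0=e/n$ and $\|p_j\|=2^j\|p_0\|$. Define $H$ by $Hp_0=0$ and $Hp_j=p_{j-1}$ for $j\ge1$, and set
\begin{equation}\label{eq:extremal}
A=(I_n+H)^{-1},\qquad B=I_n.
\end{equation}
Since $\|H\|=1/2$, the matrix $A$ is positive definite and its condition number is at most $3$.

The curve $x(t):=\sum_jt^jp_j$ satisfies $Hx(t)=tx(t)-t^np_{n-1}$. With $w(t)=0$ and $z^*=1$, it is a complementary Jordan chain of length $n$. Hence $\iota=n$, and Theorem~\ref{thm:exact} shows that Theorem~\ref{thm:universal} is sharp for every $n\ge2$ and each formulation.

We now study \eqref{nlp1} on this instance. For small $|t|$, the point
\[
\Gamma(t):=\big(x(t),\,(I_n+H)x(t),\,0,\,1+t\big)
\]
belongs to $\C_1$, and $f_1(\Gamma(t))=\|p_{n-1}\|^2t^{2n}$. Put $X^*:=\Gamma(0)$. For $X\in\C_1$, write $t(X):=z-1$ and $x=\sum_j\xi_jp_j$. Then $\xi_0=1$, and we set $\xi_n:=0$.

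\begin{lemma}\label{lem:tube}
For $X\in\C_1$ in a ball around $X^*$, with $t=t(X)$,
\[
|t|^n+\|X-\Gamma(t)\|\lesssim\sqrt{f_1(X)},\qquad f_1(X)\lesssim t^{2n}+s(X)^2.
\]
\end{lemma}
\begin{proof}
Near $X^*$ the coordinates of $x$ are bounded away from zero, so $\|w\|\lesssim f_1(X)$. Hence
\[
(H-tI_n)x=y-zx+(I_n+H)w=O\big(\sqrt{f_1(X)}\big).
\]
In coordinates, $\xi_{j+1}-t\xi_j=O(\sqrt{f_1(X)})$ for $0\le j<n$. By induction, $\xi_j=t^j+O(\sqrt{f_1(X)})$ for $j\le n$. This proves the first estimate.

The points $X$ and $\Gamma(t)$ have the same $z$, and $\|y-zx\|^2$ is convex for fixed $z$. Therefore, near $X^*$,
\begin{align*}
s(X)\|X-\Gamma(t)\|&\ge\langle\nabla f_1(X),X-\Gamma(t)\rangle\\
&\ge\|y-zx\|^2-f_1(\Gamma(t))+w^\top(2x-x(t))\\
&\ge\tfrac12f_1(X)-f_1(\Gamma(t)).
\end{align*}
The first estimate and Young's inequality give the second.
\end{proof}

The slow starting point in Theorem~\ref{thm:rates} depends on $k$. On the present instance, whole trajectories are slow.

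\begin{proposition}
Assume Hypothesis~\ref{hyp2} and apply \eqref{eq:scheme} to \eqref{nlp1} with the data \eqref{eq:extremal}. There is a nonempty relatively open set of starting points in $\C_1$ for which
\[
f_1(X^k)\asymp k^{-n/(n-1)},\qquad|z^k-1|\asymp k^{-1/(2n-2)}.
\]
\end{proposition}
\begin{proof}
Put $t_k:=t(X^k)$ and $\varepsilon_k:=\sqrt{E_k}$, and take $X^0$ close to $X^*$. By Lemma~\ref{lem:tube}, the points of the ball with $f_1\le E_0$ lie within $O(E_0^{1/(2n)})$ of $X^*$. Each step has length $O(\varepsilon_0)$. Hence all $X^k$ and $Z^k$ stay in the ball.

Lemma~\ref{lem:tube} at $Z^k$, together with \eqref{eq:descent}, gives
\[
E_{k+1}\lesssim t_k^{2n}+d_k^2\lesssim t_k^{2n}+E_k-E_{k+1}.
\]
So there are constants $\omega\in(0,1)$ and $C$ such that
\[
\varepsilon_{k+1}\le\omega\varepsilon_k+C|t_k|^n,\qquad|t_{k+1}-t_k|\le C\varepsilon_k.
\]
Choose $\eta>0$ so small that $\vartheta:=1-C\eta$ satisfies $\vartheta\ge1/2$ and $\vartheta^n>\omega$. Consider starting points with $\varepsilon_0<\eta|t_0|$, so close to $X^*$ that $\omega\eta+C|t_k|^{n-1}\le\vartheta\eta$ for all $k$. They include a relatively open set containing $\Gamma(t)$ for all small $t\ne0$.

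By induction, $\varepsilon_k\le\eta|t_k|$ and $|t_{k+1}|\ge\vartheta|t_k|>0$. Consequently,
\[
\frac{\varepsilon_{k+1}}{|t_{k+1}|^n}\le\vartheta^{-n}\Big(\omega\frac{\varepsilon_k}{|t_k|^n}+C\Big).
\]
These ratios are bounded, so $E_k\lesssim t_k^{2n}$ along the trajectory.

Theorem~\ref{thm:rates} and Lemma~\ref{lem:tube} give the stated upper bounds, and in particular $t_k\to0$. For large $k$, let $j<k$ be the last index with $|t_j|\ge2|t_k|$. Then $|t_j|\le4|t_k|$, and \eqref{eq:travel} yields
\[
|t_k|\le|t_j-t_k|\lesssim\sqrt{kE_j}\lesssim\sqrt k\,|t_k|^n.
\]
Thus $|t_k|\gtrsim k^{-1/(2n-2)}$. The lower bound on $f_1(X^k)$ follows from Lemma~\ref{lem:tube}.
\end{proof}

The next obstruction does not require Hypothesis~\ref{hyp2}.

\begin{proposition}[A bound independent of the decomposition]\label{prop:barrier}
Take the data \eqref{eq:extremal} with $n\ge3$, and fix $\bar\beta<\infty$. There is $c>0$ with the following property for all small $\tau>0$. Let $Y^0=\Gamma(\tau),Y^1,\dots$ be points of $\mathcal L:=\{X\in\C_1:f_1(X)\le f_1(Y^0)\}$. Suppose that each $Y^j$ with $j\ge1$ either
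\begin{itemize}
\item[(a)] is joined to an earlier point by a segment contained in $\mathcal L$, or
\item[(b)] equals $Y'+\beta(Y'-Y'')$ for earlier points $Y',Y''$ and some $\beta\in[0,\bar\beta]$.
\end{itemize}
Then $f_1(Y^j)\ge cf_1(Y^0)$ for all $j\le c\,\tau^{1-n/2}$.
\end{proposition}
\begin{proof}
Let $\mathcal T$ be the part of $\mathcal L$ in the ball of Lemma~\ref{lem:tube}. It lies within $O(\tau)$ of $X^*$. For small $\tau$, neither kind of step can leave $\mathcal T$.

On $\mathcal T$ we have $\xi_2-t^2=O(\tau^n)$, and both $\xi_2$ and $t$ are affine functions. Take three points of $\mathcal T$ in order along a line, with $t$-values $t_1,t_2,t_3$. At the middle point, $\xi_2-t^2$ exceeds its linear interpolation by $|t_2-t_1|\,|t_3-t_2|$. This product is therefore $O(\tau^n)$.

Apply this to the endpoints and midpoint in case (a), and to $Y'',Y',Y^j$ in case (b). In both cases, $t(Y^j)$ differs by $O(\tau^{n/2})$ from the value at an earlier point. Hence $t(Y^j)\ge\tau/2$ for $j\le c\tau^{1-n/2}$. For these $j$, Lemma~\ref{lem:tube} gives $f_1(Y^j)\gtrsim\tau^{2n}\asymp f_1(Y^0)$.
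\end{proof}

A DCA step minimizes a convex majorant of $f_1$ that agrees with $f_1$ at the base point, so it is of type (a). The line search of BDCA and the accepted extrapolations of ADCA are of type (b). Since $\tau^{1-n/2}\to\infty$ as $\tau\to0$, none of these methods satisfies $f_1(X^k)\le C\omega^kf_1(X^0)$ with fixed $C$ and $\omega<1$ throughout a neighborhood of $X^*$. This remains true if the DC decomposition is changed at every iteration.

\section{HDCA-ES for solving \texorpdfstring{\eqref{eq:aeicp}}{AEiCP}}\label{sec:hybrid}
Proposition~\ref{prop:barrier} suggests leaving the narrow valley along $\Gamma$ and returning to it further on. We do this by moving the eigenvalue estimate alone, and then recovering the other variables from \eqref{eq:QP}. We call the resulting method the \emph{Hybrid DCA with Eigenvalue Search} (HDCA-ES).

The ingredients are classical. Eliminating the linear variables is variable projection \cite{GP73}, and the scalar update is Aitken's extrapolation of Newton's method at a multiple root (see \cite{Traub64}). Other ways to accelerate near flat minima include long Polyak steps under fourth-order growth \cite{DJ24} and secant corrections of DCA on a scalar quartic \cite{An26}.

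Fix $S$. Given any minimizer of \eqref{eq:QP} at $\zeta$, put $r=y-\zeta x$ and
\begin{equation}\label{eq:aitken}
\nu(\zeta):=-\frac{\|r\|^2}{2x^\top r},\qquad\Psi(\zeta):=\zeta-\frac{\nu(\zeta)^2}{\nu(\zeta)-\nu(\zeta-\nu(\zeta))}.
\end{equation}

\begin{algorithm}[ht]
\caption{HDCA-ES for \eqref{nlp1}}\label{alg:ES}
\begin{algorithmic}[1]
\REQUIRE $X^0\in\C_1$;
\STATE $J\leftarrow\lceil\log_2(2n)\rceil$;
\FOR{$k=0,1,\dots$}
\STATE $Z^k\in\argmin\{g(X)-\langle\nabla h(X^k),X\rangle:X\in\C_1\}$;
\STATE $S\leftarrow S(Z^k)$, and $\zeta\leftarrow$ the $z$-coordinate of $Z^k$;
\STATE repeat $\zeta\leftarrow\Psi(\zeta)$ a total of $J$ times;
\STATE $Y^k\leftarrow(x,y,w,e^\top y)$, where $(x,y,w)$ solves \eqref{eq:QP} at $\zeta$;
\STATE $X^{k+1}\leftarrow$ whichever of $Z^k$ and $Y^k$ has the smaller value of $f_1$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following conventions complete the description of Algorithm~\ref{alg:ES}.
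\begin{itemize}
\item If an instance of \eqref{eq:QP} has value zero, its minimizer solves \eqref{eq:aeicp} and the algorithm stops.
\item Otherwise, if $\C^S$ is empty or a denominator in \eqref{eq:aitken} vanishes, we set $Y^k=Z^k$.
\end{itemize}
An iteration solves one DCA subproblem and at most $2J+1$ convex quadratic programs. The index $\iota$ need not be known.

\begin{theorem}[Convergence theorem of HDCA-ES]
Assume Hypothesis~\ref{hyp1}, and let $g,h$ be as in Hypothesis~\ref{hyp2}. Unless Algorithm~\ref{alg:ES} stops at an exact solution, the following hold.
\begin{itemize}
\item \textbf{(subsequential convergence)} The values $f_1(X^k)$ are nonincreasing, and every cluster point of $\{X^k\}$ is stationary.
\item \textbf{(quadratic convergence)} There are $\delta,C>0$, depending only on $(A,B)$, such that
\[
\boxed{f_1(X^k)\le\delta\quad\Longrightarrow\quad f_1(X^{k+1})\le Cf_1(X^k)^2\le\tfrac12f_1(X^k).}
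\]
From such an iterate, $O(\log\log(1/\varepsilon))$ further iterations bring the distance to $\Sol$ below $\varepsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{(subsequential convergence):} By \eqref{eq:basic} with $\gamma=0$,
\[
f_1(X^{k+1})\le f_1(Z^k)\le f_1(X^k)-\tfrac\rho2\|Z^k-X^k\|^2.
\]
Thus $Z^k-X^k\to0$ and $s(Z^k)\to0$. The claim follows from the lower semicontinuity of $s$.

\textbf{(quadratic convergence):} Cover $\Sol$ by finitely many of the neighborhoods in Lemma~\ref{lem:value}(ii). If $f_1(X^k)$ is small, then $Z^k$ lies in one of them. Hence there is $z^*$ with $V_S(z^*)=0$ such that the initial value $\zeta_0$ of $\zeta$ satisfies
\begin{equation}\label{eq:start}
|\zeta_0-z^*|^{2n}\lesssim f_1(Z^k)\le f_1(X^k).
\end{equation}
Only finitely many pairs $(S,z^*)$ can occur, so the constants below are uniform.

Let $\zeta=z^*+\tau$ with $\tau\ne0$ small. By Lemma~\ref{lem:value}(i), $V_S$ is differentiable at $\zeta$. For any minimizer at $\zeta$, the function $\zeta'\mapsto\|y-\zeta'x\|^2$ touches $V_S$ from above at $\zeta$. So $V_S'(\zeta)=-2x^\top r$, and
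\[
\nu(\zeta)=\frac{V_S(\zeta)}{V_S'(\zeta)}=\frac{\tau}{2\ell}+O(\tau^2),
\]
where $\ell\ge1$ may depend on the sign of $\tau$. Since $2\ell\ge2$, the point $\zeta-\nu(\zeta)$ lies on the same side of $z^*$ as $\zeta$. Therefore
\[
\nu(\zeta)-\nu(\zeta-\nu(\zeta))=\frac{\tau}{4\ell^2}+O(\tau^2).
\]
No denominator in \eqref{eq:aitken} vanishes, and $\Psi(\zeta)-z^*=O(\tau^2)$.

After $J$ updates, \eqref{eq:start} and $2^J\ge2n$ give $|\zeta-z^*|\lesssim f_1(X^k)$. Testing \eqref{eq:QP} at a minimizer for $z^*$ shows that $V_S(\zeta)\le|\zeta-z^*|^2$. At $Y^k$ we have $x^\top w=0$ and $y-(e^\top y)x=r-(e^\top r)x$. Hence
\[
f_1(X^{k+1})\le f_1(Y^k)\le(1+\sqrt n)^2V_S(\zeta)\lesssim f_1(X^k)^2.
\]
Decrease $\delta$ so that $C\delta\le1/2$. The last assertion follows from the error bound in Theorem~\ref{thm:exact}.
\end{proof}

\section{Conclusions}
The local worst-case behavior of DCA on \eqref{eq:aeicp} is determined by the complementary Jordan chains of $(A,B)$. The three formulations have the sharp universal exponent $1-1/(2n)$, and exponent $1-1/(2\iota)$ on the solution set. The slowest rate already occurs with $B=I_n$ and a matrix $A$ of condition number at most $3$. Bounded line search and admissible inertia leave the order of the sublinear rates unchanged, whereas a search in the eigenvalue gives local quadratic convergence of the objective on every instance.

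Our constants and neighborhoods are not explicit, and any of the methods may converge to a stationary point that is not a solution. For ADCA we have proved upper bounds and ruled out a locally uniform linear rate on the instance \eqref{eq:extremal} with $n\ge3$, but we have not determined its exact rate. We have not analyzed the method HDCA-NI of \cite{Niu23}. Finally, the analysis of HDCA-ES assumes exact arithmetic, and its numerical behavior remains to be studied.

\begin{thebibliography}{99}

\bibitem{AS11} S. Adly and A. Seeger, \emph{A nonsmooth algorithm for cone-constrained eigenvalue problems}, Comput. Optim. Appl. \textbf{49} (2011), 299--318.

\bibitem{An26} N. T. An, \emph{Secant acceleration of DC iterations}, arXiv:2612.00895 (2026).

\bibitem{AFV18} F. J. Arag\'on Artacho, R. M. T. Fleming, and P. T. Vuong, \emph{Accelerating the DC algorithm for smooth functions}, Math. Program. \textbf{169} (2018), 95--118.

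\bibitem{AB09} H. Attouch and J. Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program. \textbf{116} (2009), 5--16.

\bibitem{BCR98} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real algebraic geometry}, Springer, 1998.

\bibitem{BFJR12} C. P. Br\'as, M. Fukushima, J. J. J\'udice, and S. S. Rosa, \emph{Variational inequality formulation of the asymmetric eigenvalue complementarity problem and its solution by means of gap functions}, Pac. J. Optim. \textbf{8} (2012), 197--215.

\bibitem{DK05} D. D'Acunto and K. Kurdyka, \emph{Explicit bounds for the {\L}ojasiewicz exponent in the gradient inequality for polynomials}, Ann. Polon. Math. \textbf{87} (2005), 51--61.

\bibitem{DJ24} D. Davis, D. Drusvyatskiy, and L. Jiang, \emph{Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth}, arXiv:2409.19791 (2024).

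\bibitem{OT19} W. de Oliveira and M. P. Tcheou, \emph{An inertial algorithm for DC programming}, Set-Valued Var. Anal. \textbf{27} (2019), 895--919.

\bibitem{ERA26} A. Elhishi, C. Roux, and A. d'Aspremont, \emph{Sharp worst-case Kurdyka--{\L}ojasiewicz exponents for deep matrix factorization}, arXiv:2612.01289 (2026).

\bibitem{GP73} G. H. Golub and V. Pereyra, \emph{The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate}, SIAM J. Numer. Anal. \textbf{10} (1973), 413--432.

\bibitem{Hoffman52} A. J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards \textbf{49} (1952), 263--265.

\bibitem{JL22} R. Jiang and X. Li, \emph{H\"olderian error bounds and Kurdyka--{\L}ojasiewicz inequality for the trust region subproblem}, Math. Oper. Res. \textbf{47} (2022), 3025--3050.

\bibitem{JO26} C. Josz and W. Ouyang, \emph{Computing Kurdyka--{\L}ojasiewicz exponents via composition and symmetry}, arXiv:2602.22553 (2026).

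\bibitem{Judice09} J. J. J\'udice, H. D. Sherali, I. M. Ribeiro, and S. S. Rosa, \emph{On the asymmetric eigenvalue complementarity problem}, Optim. Methods Softw. \textbf{24} (2009), 549--568.

\bibitem{LHP18} H. A. Le Thi, V. N. Huynh, and T. Pham Dinh, \emph{Convergence analysis of difference-of-convex algorithm with subanalytic data}, J. Optim. Theory Appl. \textbf{179} (2018), 103--126.

\bibitem{LP18} G. Li and T. K. Pong, \emph{Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods}, Found. Comput. Math. \textbf{18} (2018), 1199--1232.

\bibitem{LSW19} H. Liu, A. M.-C. So, and W. Wu, \emph{Quadratic optimization with orthogonality constraint: explicit {\L}ojasiewicz exponent and linear convergence of retraction-based line-search and stochastic variance-reduced gradient methods}, Math. Program. \textbf{178} (2019), 215--262.

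\bibitem{LT92} Z.-Q. Luo and P. Tseng, \emph{Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem}, SIAM J. Optim. \textbf{2} (1992), 43--54.

\bibitem{Niu23} Y.-S. Niu, \emph{Accelerated DC algorithms for the asymmetric eigenvalue complementarity problem}, arXiv:2305.12076 (2023).

\bibitem{Niu13} Y.-S. Niu, T. Pham Dinh, H. A. Le Thi, and J. J. J\'udice, \emph{Efficient DC programming approaches for the asymmetric eigenvalue complementarity problem}, Optim. Methods Softw. \textbf{28} (2013), 812--829.

\bibitem{PLL18} D. N. Phan, H. M. Le, and H. A. Le Thi, \emph{Accelerated difference of convex functions algorithm and its application to sparse binary logistic regression}, Proc. IJCAI, 2018, 1369--1375.

\bibitem{Traub64} J. F. Traub, \emph{Iterative methods for the solution of equations}, Prentice-Hall, 1964.

\end{thebibliography}

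\end{document}
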